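# On specification search after inexact matching

Claude

*Autonomous unpublished manuscript*

**Abstract**

Matching is widely recommended as protection against the choice of regression model. Guarantees of this kind, due to Guo and Rothenhäusler, cover a fixed number of candidate regressors. We determine how fast that number can grow. An analyst matches $n$ units, adjusts for any subset of $k$ prespecified regressors unknown to the matching rule, and reports the smallest randomization p-value based on least-squares residuals. We assume strict overlap and $d$ covariates whose density is bounded above and below on a cube. Over propensity scores of Hölder smoothness $s$, every scheme that balances covariate means and keeps an effective sample size of order $n$ can be driven to a false discovery once $k\gg n^{\min(1/2,\,2s/d)}$. For $s>0$, we construct a pair matching that is safe, under nearly linear outcome models, for every smaller order of $k$. Mahalanobis matching with replacement cannot exploit smoothness beyond $s=1/2$. If $d\ge3$ and the density and propensity score are at least that smooth, its threshold is exactly $n^{1/d}$, even when treatment is assigned completely at random.

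## 1 Introduction

### 1.1 Motivation

A matched observational study is usually analyzed with some regression adjustment, and the analyst must decide which transformations, interactions and dummy variables to include. Ho et al [8] argue that matching makes this decision unimportant. King & Nielsen [10] compare matching methods by the spread of estimates across specifications, and favor Mahalanobis matching on that basis.

Guo & Rothenhäusler [6] give formal support to this view. Their Proposition 3 and Theorem 1 show that regression-adjusted randomization tests after Mahalanobis matching remain valid under nonlinearities of size $n^{-1/2}$. The revised version of their paper [7, Theorem 3] adds that, for a fixed list of candidate regressors, the baseline, saturated and selected models lead to the same decision when robust standard errors are used. These results need no smoothness of the propensity score.

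Lists of candidate regressors can be long. In this article, we ask how long the list may be before the protection is lost, and whether a different matching scheme could do better.

Berk et al [2] showed that for some design matrices, a search over $k$ regressors inflates a $t$-statistic by order $\sqrt k$. We adapt their device of selecting regressors by sign; our question is which design matrices matching can deliver. Abadie & Imbens [1], Viel et al [14] and Jin [9] bound the imbalance of smooth functions after matching, and Cytrynbaum [4] proves lower bounds on imbalance for all experimental designs. Those results do not concern models selected after seeing the outcomes. We know of no earlier sharp threshold for specification search after matching.

### 1.2 Outline and overview of results

There are three main results.

1) **A limit for all schemes.** No regular matching scheme withstands $k\gg\sqrt n$ regressors. Over propensity scores of smoothness $s$, none withstands $k\gg n^{2s/d}$. In particular, the assumptions of [6] alone do not support any growth of $k$ (Section 2).

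2) **The threshold for Mahalanobis matching.** For $d\ge3$ and a Hölder-$1/2$ density and propensity score, matching with replacement withstands $k$ regressors if and only if $k=o(n^{1/d})$. Optimal pair matching also fails beyond this threshold if propensity scores are below one-half and small somewhere on the boundary (Section 3).

3) **A scheme that attains the limit.** For each $s>0$, some pair matching withstands $k=o(n^{\min(1/2,\,2s/d)})$ regressors. Thus the threshold $\sqrt n$ of a randomized experiment is attainable over a Hölder class exactly when $s\ge d/4$ (Section 4).

### 1.3 Setting

We observe $n$ independent copies of $(X,Y,Z)$. Treatment is unconfounded and Fisher's sharp null hypothesis holds.

**Assumption 1.**

(a) *Covariates.* $X$ has a density $f$ on $Q=[0,1]^d$ with $0<\delta\le f\le1/\delta$.

(b) *Overlap.* The propensity score satisfies $e_-\le e(x)\le e_+$, where $0<e_-<e_+<1$.

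(c) *Outcomes.* $Y=\gamma+\beta^\top X+\mu(X)+\varepsilon$. Given $(X,Z)$, the error has mean zero, a bounded fourth moment, and variance $\sigma^2(X)$, where $\sigma^2$ is continuous and positive on $Q$.

The dimension, $f$, $\sigma^2$ and all bounds are fixed. Everything else may vary with $n$. Let $\mathcal E_0$ contain all measurable propensity scores satisfying (b). For $s>0$, let $\mathcal E_s\subset\mathcal E_0$ contain those whose Hölder norm of order $s$ is at most a fixed $M\ge1$. This norm bounds the derivatives of order at most $\lceil s\rceil-1$, and the Hölder seminorm of order $s-\lceil s\rceil+1$ of the highest ones.

A *matching scheme* uses $\{(X_i,Z_i)\}_{i\le n}$, and possibly independent randomness, to form disjoint strata that each contain treated and untreated units. Let $\mathcal M$ be the set of matched units and $N$ the number of treated units in it. In a stratum with $t$ treated units and $u$ controls, put $w_i=1$ for the treated units and $w_i=-t/u$ for the controls. Put $w_i=0$ outside $\mathcal M$.

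Two schemes are studied in [6], both using the Mahalanobis distance with the sample covariance matrix $\hat\Sigma$. *Optimal pair matching* gives each treated unit its own control and minimizes the total distance. *Matching with replacement* gives each treated unit its nearest control, and each control used defines a stratum.

A *dictionary* is a list $g_1,\dots,g_k$ of measurable functions on $Q$. It may depend on $n$ and on the population, but not on the sample, and it is not an input to the scheme. For $J\subset[k]=\{1,\dots,k\}$, let $H_J$ be the least-squares projection in $\mathbb R^{\mathcal M}$ onto $1$, $X$ and $\{g_j(X)\}_{j\in J}$. Define

$$T_J=w^\top(I-H_J)Y,\qquad T_J^*=w^{*\top}(I-H_J)Y,\qquad p_J=\mathbb P^*(|T_J^*|\ge|T_J|),$$

where $w^*$ randomly permutes $w$ within strata and $\mathbb P^*$ conditions on the data. If no strata are formed, $p_J=1$. This is the residual test of [13], with statistic (P2) or the unweighted (R2) in the notation of [6].

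**Definition 1.** Let $k_n\ge1$. A scheme *withstands* $k_n$ regressors on a class $\mathcal E$ if

$$\max_J|p_J-p_\emptyset|\xrightarrow{P}0\qquad\text{and}\qquad\mathbb P(p_\emptyset<\alpha)\to\alpha\ \text{ for all }\alpha\in(0,1)\tag{1}$$

for all sequences of propensity scores in $\mathcal E$, dictionaries of size at most $k_n$, and outcome models with $\mathbb E[\mu(X)^2]=O(k_n/n)$.

The last condition lets each of $k_n$ orthonormal candidates have a coefficient of order $n^{-1/2}$. For bounded $k_n$, it is the scale of local misspecification used in [6]. Our main negative results need no misspecification at all.

**Definition 2.** A scheme is *defeated* by $k_n$ regressors at $e$ if, when $Y\sim N(0,1)$ independently of $(X,Z)$, some dictionaries of size at most $k_n$ give $\min_Jp_J\xrightarrow{P}0$.

## 2 A limit for all matching schemes

### 2.1 Regular schemes

We consider schemes that keep an effective sample size of order $n$ and balance covariate means.

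**Definition 3.** A scheme is *regular* on $\mathcal E$ if, along every sequence in $\mathcal E$,

$$n/N=O_P(1),\qquad\|w\|^2=O_P(n),\qquad\Big\|\sum_iw_iX_i\Big\|=o_P(n).$$

Matching with replacement is regular on $\mathcal E_0$, and so is optimal pair matching if $e_+<1/2$ (Lemma 4). The definition places no other restriction on how strata are formed.

### 2.2 The lower bound

The following heuristic explains our exponents. Adding a regressor of unit length moves the statistic by about $-\Delta_j\xi_j$, where $\Delta_j$ is its imbalance and $\xi_j$ is its inner product with the noise. An analyst who keeps the regressors with a favorable sign gains about $\sum_j|\Delta_j|$, against a standard error of order $\sqrt n$.

Chance imbalances have order one, so they yield a gain of order $k$. A systematic imbalance of root-mean-square size $a$, spread over $k$ regressors, yields $a\sqrt{kn}$. A propensity score of smoothness $s$ can hide a systematic imbalance of size nearly $n^{-s/d}$ below the spacing of the sample.

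**Theorem 1.** *Let $s\ge0$ and consider any scheme that is regular on $\mathcal E_s$.*

*(a) If $k_n/\sqrt n\to\infty$, the scheme is defeated by $k_n$ regressors at every $e\in\mathcal E_s$.*

*(b) If $k_n/n^{2s/d}\to\infty$, there is a fixed $e\in\mathcal E_s$ at which it is defeated by $k_n$ regressors along a subsequence.*

*In both cases the regressors have disjoint supports and take values in $\{0,\pm1\}$.*

Part (b) uses bumps with random signs, a standard tool in minimax theory. Robins et al [12] use such priors to obtain a boundary at smoothness $d/4$ for root-$n$ estimation of functionals. Here the outcome is pure noise, and the difficulty comes entirely from the search.

Taking $s=0$ and $e_+<1/2$ shows that the number of regressors must stay bounded at the level of generality of [6].

**Corollary 1.** *Let $k_n\to\infty$, however slowly. For each of the two Mahalanobis schemes, there is a fixed distribution satisfying Assumption 1 of [6], with $\sup e<1/2$, at which the scheme is defeated by $k_n$ regressors along a subsequence.*

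## 3 The threshold for Mahalanobis matching

Theorem 1 leaves room for Mahalanobis matching to do well when the propensity score is smooth. The next result shows that smoothness beyond order $1/2$ does not help.

**Theorem 2.** *Let $d\ge3$, and let $f$ and a fixed $e$ be Hölder continuous of order $1/2$ on $Q$.*

*(a) Matching with replacement withstands $k_n$ regressors on $\{e\}$ if and only if $k_n=o(n^{1/d})$.*

*(b) If $k_n/n^{1/d}\to\infty$, it is defeated by the indicators of at most $k_n$ disjoint axis-parallel boxes.*

*(c) There is $\pi_d>0$, depending only on $d$, such that (b) also holds for optimal pair matching whenever $\max e<1/2$ and $e<\pi_d$ at some boundary point of $Q$.*

The cause is the boundary of the support. A control at the very edge is chosen too rarely. The matches it loses go to other controls, so there is a layer of width $n^{-1/d}$ in which controls are chosen too often. Dummy variables inside that layer are systematically correlated with treatment in the matched sample. This happens even for constant $e$, where no such correlation existed before matching.

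The same argument gives the largest nonlinearity that the test tolerates without any search. Here the shape of $\mu$ may vary with $n$.

**Corollary 2.** *Under the conditions of Theorem 2, the p-value $p_\emptyset$ after matching with replacement is asymptotically valid for all outcome models with $\mathbb E[\mu(X)^2]=O(r_n^2)$ if and only if $r_n=o(n^{-1/2+1/(2d)})$.*

## 4 Attaining the limit

The boundary effect can be avoided by treating the two arms symmetrically.

**Example 1.** *(Pairing before looking at treatment.)* Divide $Q$ into at most $n/2$ equal cubes with side of order $n^{-1/d}$. Pair the units in each cube in order of their indices, and keep the pairs with exactly one treated unit. For $0<s\le1$, this scheme withstands $o(n^{\min(1/2,\,2s/d)})$ regressors on $\mathcal E_s$. For constant $e$, it withstands $o(\sqrt n)$.

Keeping discordant pairs is von Neumann's method for making a biased coin fair [15]. To use more smoothness, we replace a unit's partner by a synthetic assignment $\tilde Z_i$ whose success probability is very close to $e(X_i)$. We generate it from the treatments of nearby units, using polynomial interpolation and the coin simulation algorithm of Nacu & Peres [11]. Units with $Z_i\ne\tilde Z_i$ are kept and then paired. Section A.5 gives the construction.

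**Theorem 3.** *For every $s>0$, there is a pair matching scheme that is regular on $\mathcal E_s$ and withstands $k_n$ regressors on $\mathcal E_s$ whenever $k_n=o(n^{\min(1/2,\,2s/d)})$. It depends only on $s$, $d$, $\delta$, $e_-$ and $e_+$.*

Hence the exponent in Theorem 1 is sharp. No smoothness of $f$ is needed.

## 5 Discussion

Exact matching makes $T_J$ the same for every model. With continuous covariates, a regular scheme protects against at most order $\sqrt n$ arbitrary regressors, and Mahalanobis matching may protect against far fewer.

Our results have several limits. They concern the unweighted residual statistic and, for pairs, the analysis of covariance statistic (Remark 1). We do not treat weighted regressions or robust standard errors. For optimal pair matching we prove only negative results. The exponent $1/d$ comes from a density that stays positive up to its boundary, and may be larger for other densities. The scheme of Theorem 3 discards a constant fraction of the sample and is meant to establish sharpness. Finally, a designer who knows the dictionary could balance it directly, and our lower bounds do not cover that case.

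## A Proofs of main results

We write $k=k_n$, $L=n^{1/d}$ and $P(A)=\mathbb P(X\in A)$. The letters $c,C$ denote positive constants and $\Gamma$ denotes a fixed power of $\log n$; all three may change between occurrences. "With high probability" means with probability tending to one. We write $U_n\gtrsim_Pa_n$ if $U_n>0$ with high probability and $a_n/U_n=O_P(1)$.

Functions are identified with their vectors of values on $\mathcal M$. Let $V$ be the span of the affine functions, $\mu$ and the dictionary, and let $H$ be the projection onto it. Its rank is at most $k+d+2$. Put $\tilde w=(I-H_\emptyset)w$. The design information $\mathcal D$ consists of the covariates, the treatments and the scheme's randomness.

The permuted vector $w^*$ is centered and independent across strata. On a stratum $S$, its covariance is $v_S(I-\mathbf 1\mathbf 1^\top/|S|)$, where $v_S=\|w_S\|^2/(|S|-1)$. With $t$ treated units and $u$ controls, $\|w_S\|^2=t|S|/u$. Writing $v_i=v_S$ for $i\in S$, we obtain

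$$\operatorname{Var}^*(w^{*\top}r)\le\sum_iv_ir_i^2,\qquad\sum_iv_i\le2\|w\|^2,\qquad\max_iv_i\le2\max_i|w_i|.\tag{2}$$

### A.1 Technical lemmas

**Lemma 1.** *Suppose that $N\gtrsim_Pn$, $\mathbb E[\mu(X)^2]=O(k/n)$ and $k\|Hw\|^2=o_P(n)$. Then (1) holds in either of the following cases:*

*(i) All strata are pairs and $k=o(\sqrt n)$.*

*(ii) With high probability all strata have at most $\Gamma$ units and diameter $o(1)$, and $k=O(n^{1/3})$.*

*Proof.* Let $s_n^2=\sum_iw_i^2\sigma^2(X_i)\gtrsim_Pn$. Given $\mathcal D$, the variable $\operatorname{Var}^*(w^{*\top}\varepsilon)$ has mean

$$\sum_S\frac{\|w_S\|^2}{|S|}\sum_{i\in S}\sigma^2(X_i).$$

This equals $s_n^2$ in case (i). It equals $(1+o_P(1))s_n^2$ in case (ii), by uniform continuity. The conditional variance is at most $\Gamma n$, since strata are independent and fourth moments are bounded.

The sums of third absolute moments for both $w^\top\varepsilon$ and $w^{*\top}\varepsilon$ are $O_P(\Gamma n)$. By the Berry–Esseen theorem, $w^\top\varepsilon/s_n$ is asymptotically standard normal. The randomization distribution of $w^{*\top}\varepsilon/s_n$ has the same limit in probability.

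For every $J$, we have $(I-H_J)Y=\varepsilon+\{(I-H_J)\mu-H_J\varepsilon\}$. The vector in braces lies in $V$ and has norm at most $R=\|\mu\|+\|H\varepsilon\|=O_P(\sqrt k)$. Therefore

$$\max_J|T_J-w^\top\varepsilon|\le R\|Hw\|,\qquad\max_J|T_J^*-w^{*\top}\varepsilon|\le R\|Hw^*\|.$$

By (2), $\mathbb E^*\|Hw^*\|^2\le Ck\max_i|w_i|$. So both bounds are $o_P(\sqrt n)$ in either case. Hence $\max_J|p_J-2\Phi(-|w^\top\varepsilon|/s_n)|=o_P(1)$, which gives (1). ∎

**Lemma 2.** *For a regular scheme, $\max_i(H_\emptyset)_{ii}=O_P(1/n)$, $\|H_\emptyset w\|=o_P(\sqrt n)$ and $\max_{i\in\mathcal M}|\tilde w_i-w_i|=o_P(1)$.*

*Proof.* The probability of $\{|\theta^\top(1,X)|\le t\}$ tends to zero with $t$, uniformly over unit vectors $\theta$. The empirical frequencies of these slabs converge uniformly. Since $|\mathcal M|\gtrsim_Pn$, the Gram matrix of $(1,X)$ on $\mathcal M$ has smallest eigenvalue $\gtrsim_Pn$. This gives the first claim. The second follows from $\sum_iw_i=0$ and mean balance. The third follows from $|(H_\emptyset w)_i|\le(H_\emptyset)_{ii}^{1/2}\|H_\emptyset w\|$. ∎

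**Lemma 3.** *Let the outcomes be standard normal and independent of $\mathcal D$ and of the dictionary, which may be random here. Let $U$ be a matrix with orthonormal columns, each a multiple of a dictionary vector, chosen without using $Y$. Put $\Delta=U^\top\tilde w$ and $\rho=\|H_\emptyset U\|_{\rm op}$. Suppose that $k\to\infty$, $\|w\|^2=O_P(n)$ and $\rho=o_P(1)$. Suppose also that some deterministic $D=D_n$ satisfies*

$$\|\Delta\|=O_P(D),\qquad\|\Delta\|_1\gtrsim_P\sqrt k\,D,\qquad kD^2/n\to\infty,\qquad D^2/\sqrt n\to\infty.$$

*Then $\min_Jp_J\xrightarrow{P}0$.*

*Proof.* The vector $\xi=U^\top Y$ is conditionally standard normal. For a set $J$ of columns, partitioned regression gives

$$T_J=T_\emptyset-\Delta_J^\top(I-U_J^\top H_\emptyset U_J)^{-1}(\xi_J-U_J^\top H_\emptyset Y).$$

With high probability, the inverse is within $2\rho^2$ of the identity. Also $\|\xi\|=O_P(\sqrt k)$, $\|H_\emptyset Y\|=O_P(1)$ and $T_\emptyset=O_P(\sqrt n)$. Thus, uniformly in $J$,

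$$T_J=-\sum_{j\in J}\Delta_j\xi_j+o_P(\sqrt k\,D).$$

Choose $J=\{j:\Delta_j\xi_j<0\}$. The leading term has conditional mean $\|\Delta\|_1/\sqrt{2\pi}$ and conditional variance at most $\|\Delta\|^2$. So $T_J\gtrsim_P\sqrt k\,D$. On the other hand, (2) gives

$$\operatorname{Var}^*(T_J^*)\le2\sum_iv_iY_i^2+4\|w\|\,\|HY\|^2=O_P(n+k\sqrt n)=o_P(kD^2).$$

By Chebyshev's inequality, $p_J=o_P(1)$. ∎

*Remark 1.* For pairs, the analysis of covariance statistic is $2T_J/(2N-\|H_Jw\|^2)$. In every application below, $\|H_Jw\|^2$ and $\|H_Jw^*\|^2$ are $o_P(n)$ uniformly over the models used. So all our results on pair matching also hold for that statistic.

**Lemma 4.** *Matching with replacement is regular on $\mathcal E_0$. It satisfies $\sum_{X_i\in A}w_i^2=O_P(nP(A))$ for any deterministic sets $A=A_n$. Optimal pair matching is regular on $\mathcal E_0$ if $e_+<1/2$.*

*Proof.* We work on the event that $\hat\Sigma$ has a bounded condition number, which has high probability. Fix a partition of $Q$ into equal cubes. With high probability each cube contains a control. If $e_+<1/2$, each contains more controls than treated units. Matching within cubes is then feasible, so either scheme has average match distance at most $C$ times the side length. The side length is arbitrary, so mean balance follows. Both schemes retain all treated units.

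Under matching with replacement, a match from $x$ to $y$ requires that no control lie within $c|x-y|$ of $x$. Given these two positions, this has probability at most $e^{-cn|x-y|^d}$. For two matches, from $x$ and $x'$ to $y$, the larger ball gives the bound $e^{-cn(|x-y|^d+|x'-y|^d)}$. Integrating, the expected numbers of matches and of pairs of matches to the same control in $A$ are both $O(nP(A))$. ∎

### A.2 Proof of Theorem 1

#### A.2.1 Preparation

Let $1/h$ be an integer with $nh^d\to0$. Divide $Q$ into cubes of side $h$. Group them into blocks $A_1,\dots,A_k$ of at most $2h^{-d}/k$ cubes each.

Fix a smooth $\psi:\mathbb R^d\to[0,1]$ that is positive on the open unit cube and zero elsewhere. Let $\psi_h$ consist of a rescaled copy of $\psi$ in each small cube. Give the cubes independent uniform signs, and let $\omega(x)$ be the sign of the cube containing $x$. For a fixed $e_0$, put

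$$e_\omega=e_0+a\,\omega\psi_h,\qquad g_j=\omega\,\mathbb 1_{A_j}.$$

We use two regimes.

(I) $a=0$, $h^d\le n^{-3}$, $k/\sqrt n\to\infty$ and $k\le n^{2/3}$. Put $D^2=k$.

(II) $a\to0$, $ka^2\to\infty$ and $k\le\sqrt n/\log n$. Put $D^2=na^2$.

Both satisfy the growth conditions of Lemma 3 and $D^2=o(n)$. In (II), we also have $D^2/k\ge\log n$ for large $n$.

**Lemma 5.** *Suppose that, for large $n$, every $e_\omega$ lies in a class on which the scheme is regular. Draw $\omega$, and then draw the sample with propensity score $e_\omega$ and independent standard normal outcomes. In either regime, $\min_Jp_J\xrightarrow{P}0$.*

*Proof.* Regularity holds uniformly over the class, so it holds under the mixture. We check the remaining conditions of Lemma 3.

*Step 1: occupancy.* Let $m_i$ be the number of units in the cube containing $X_i$. With high probability,

$$\max_j\sum_{X_i\in A_j}m_i^2\le Cn/k.\tag{3}$$

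In (I), all $m_i$ equal one with high probability, and (3) is a Chernoff bound. In (II), the sum in (3) adds the third powers of the cube counts. Multinomial counts are negatively associated, so this sum has mean and variance at most $Cn/k$. By Chebyshev's inequality and a union bound, (3) fails with probability $O(k^2/n)=o(1)$. Since $nh^d\to0$, we also have $\max_im_i\le\log n$ with high probability and $\sum_{m_i\ge2}m_i^2=o_P(n)$.

*Step 2: the signs given the design.* The likelihood factorizes over cubes, so the signs remain independent given $\mathcal D$. Let $\theta_i=\mathbb E[\omega(X_i)\mid\mathcal D]$. Each unit changes the log odds of its cube's sign by at most $Ca$, so $|\theta_i|\le Cam_i$.

If $m_i=1$, Bayes' rule gives $\theta_i=a\psi_h(X_i)/e_0(X_i)$ for a treated unit and $\theta_i=-a\psi_h(X_i)/\{1-e_0(X_i)\}$ for a control. In both cases,

$$w_i\theta_i\ge a|w_i|\psi_h(X_i).\tag{4}$$

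Let $v$ be any $\mathcal D$-measurable vector. Splitting second moments into variances and squared means, and using Cauchy–Schwarz and (3), we get with high probability

$$\sum_j\mathbb E[(g_j^\top v)^2\mid\mathcal D]\le\Big(\max_im_i+\frac{Ca^2n}k\Big)\|v\|^2\le\frac{CD^2}k\|v\|^2.\tag{5}$$

*Step 3: choice of columns.* Let $\Lambda=\sum_i|w_i|\psi_h(X_i)$. For $t>0$,

$$\Lambda\ge t\big(2N-\|w\|\,\#\{i:\psi_h(X_i)<t\}^{1/2}\big).$$

The expected fraction of units with $\psi_h(X_i)<t$ tends to zero with $t$, uniformly in $h$. Hence $\Lambda\gtrsim_Pn$, and so $\zeta=\Lambda^2/(4n\|w\|^2)\gtrsim_P1$.

Call a block good if it contains at least $\zeta n/k$ matched units. Let $G$ be the set of matched units in good blocks. At most $\zeta n$ matched units lie outside $G$, so Cauchy–Schwarz gives

$$\sum_{i\in G}|w_i|\psi_h(X_i)\ge\Lambda/2\gtrsim_Pn.\tag{6}$$

Let the columns of $U$ be the vectors $g_j/\|g_j\|$ for good blocks. By (5), $\|U^\top v\|^2=O_P(D^2/n)\|v\|^2$. Taking $v=\tilde w$ gives $\|\Delta\|=O_P(D)$. Letting $v$ range over an orthonormal basis of the range of $H_\emptyset$ gives $\rho=o_P(1)$.

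*Step 4: total imbalance.* By (3), $\|\Delta\|_1\ge c\sqrt{k/n}\,W$, where $W=\sum_{j\text{ good}}|g_j^\top\tilde w|$. It remains to show that $W\gtrsim_P\sqrt n\,D$.

In (I), the terms of $W$ are conditionally independent, with total conditional variance at most $\|\tilde w\|^2=O_P(n)$. Khintchine's inequality, Cauchy–Schwarz, (3), (6) and Lemma 2 give

$$\mathbb E[W\mid\mathcal D]\ge c\sum_{j\text{ good}}\|\tilde w\,\mathbb 1_{A_j}\|\ge c\sqrt{k/n}\sum_{i\in G}|\tilde w_i|\gtrsim_P\sqrt{kn}.$$

In (II), use $W\ge\sum_{i\in G}\omega(X_i)\tilde w_i$. By (4), this sum has conditional mean at least

$$a\sum_{i\in G}|w_i|\psi_h(X_i)-Ca\sum_{m_i\ge2}m_i|w_i|-Ca\max_{i\in\mathcal M}|\tilde w_i-w_i|\sum_im_i.$$

The first term is $\gtrsim_Pan$ by (6). The other two are $o_P(an)$ by Step 1, Cauchy–Schwarz and Lemma 2. The conditional variance is $O_P(n\log n)=o_P(a^2n^2)$. Chebyshev's inequality completes both cases. ∎

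#### A.2.2 Proof of the Theorem

*Proof.* We may always use fewer than $k_n$ regressors. For (a), apply Lemma 5 in regime (I) with $e_0=e$. For each $n$, choose signs for which $\mathbb E[\min_Jp_J]$ is at most its average over $\omega$.

For (b), we may assume $s<d/4$, since otherwise (a) applies. We may then also assume $k\le\sqrt n/\log n$. Call $e_0\in\mathcal E_s$ interior if its values stay away from $e_-$ and $e_+$ and, when $s>0$, its Hölder norm is below $M$. Interior points are dense in $\mathcal E_s$ for the supremum norm, as one sees by shrinking toward the constant $(e_-+e_+)/2$.

Take $1/h=\lceil L/\eta_n\rceil$ and $a=\eta_nh^s$, where $\eta_n\to0$ so slowly that $ka^2\to\infty$. The Hölder norm of $\omega\psi_h$ is $O(h^{-s})$. So for interior $e_0$ and large $n$, every $e_\omega$ lies in $\mathcal E_s$, and Lemma 5 applies in regime (II).

For an integer $r$, let $O_r$ be the set of $e\in\mathcal E_s$ with $\mathbb E[\min_Jp_J]<1/r$ for some $n\ge r$ and some dictionary of the stated form and size. This set is open in the supremum norm, because the law of $n$ observations is continuous in $e$ for total variation. It is dense by the previous paragraph, again choosing signs that do at least as well as the average. The class $\mathcal E_s$ is complete in the supremum norm. By Baire's theorem, some $e$ lies in every $O_r$, which proves (b). ∎

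### A.3 Proof of Theorem 2

#### A.3.1 Preparation

Let $K_i$ be the number of treated units whose nearest control is $i$. Under matching with replacement, $w_i=Z_i-K_i$. Let $K_i^\circ$ be the same count when $\hat\Sigma$ is replaced by $\Sigma=\operatorname{Var}(X)$.

Consider also a sample of Poisson($n$) size with one extra control at $y$. Let $K^\circ(y)$ be that control's count under $\Sigma$. For $\phi(K)=K$ or $\phi(K)=\min(K,1)$, define

$$b_\phi(y)=e(y)-\{1-e(y)\}\,\mathbb E\,\phi(K^\circ(y)).$$

We write $b$ for $b_\phi$ when $\phi(K)=K$.

**Lemma 6.** *There is an event $E_n$ of high probability on which the strata of matching with replacement have diameter $o(1)$, all $K_i$ and $K_i^\circ$ are at most $\Gamma$, and $\sum_i|K_i-K_i^\circ|\le\Gamma\sqrt n$. For every measurable $A$ and $t\ge1$, the probability that $E_n$ holds and*

$$\Big|\sum_{X_i\in A}\{Z_i-\phi(K_i^\circ)\}-n\mathbb E[b_\phi(X)\mathbb 1_A(X)]\Big|>\Gamma\big(\sqrt{t\,nP(A)}+t\big)\tag{7}$$

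*is at most $C\sqrt n\,e^{-t}$.*

*Proof.* Tile $Q$ by cubes with side of order $r=(\log n)/L$. Let $E$ be the event that each tile contains a control and at most $\log^{d+1}n$ units. For both fixed and Poisson sample size, $\mathbb P(E^c)\le Cn\exp(-c\log^dn)$.

On $E\cap\{\|\hat\Sigma-\Sigma\|\le\eta\}$, where $\eta=n^{-1/2}\log n$, all matches under either metric have length at most $Cr$. This bounds the diameters and the counts. If a treated unit has two different matches, their $\Sigma$-distances from it differ by at most $C\eta r$. The expected number of such triples is at most $Cn^3\eta r^{2d}\le\Gamma\sqrt n$. Markov's inequality, with one more logarithm, gives the event $E_n\subset E$.

For (7), first take a Poisson sample. By the Mecke formula, the sum in (7) has mean $n\mathbb E[b_\phi\mathbb 1_A]$. For each tile, take its contribution to the sum, count only matches of length at most $Cr$, and truncate the result to $[-\Gamma,\Gamma]$. On $E$ this changes nothing. Both versions of the sum are at most twice the sample size in absolute value, so their means differ by $o(1)$.

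Each modified contribution depends only on the points within $O(r)$ of its tile. The tiles therefore split into a bounded number of classes, each with independent contributions. A contribution vanishes unless its tile contains a unit in $A$, so the variances sum to at most $\Gamma^2nP(A)$. Bernstein's inequality in each class bounds the probability by $Ce^{-t}$. Finally, condition on the sample size being $n$, an event of probability at least $c/\sqrt n$. ∎

**Lemma 7.** *The function $b$ is uniformly bounded and $\mathbb E[b(X)^2]=O(1/L)$. After relabeling and reflecting coordinates, there is a box $A=[t_1/L,t_2/L]\times F$, with $t_1<t_2$ and the $(d-1)$-dimensional box $F$ fixed, on which $b\le-c$ for large $n$. Under the conditions of Theorem 2(c), the last claim also holds for $b_\phi$ with $\phi(K)=\min(K,1)$.*

*Proof.* Let $f_1=ef$ and $f_0=(1-e)f$. Let $B(x,y)$ be the set of points of $Q$ closer to $x$ than $y$ is, in the $\Sigma$-metric. Its volume $|B(x,y)|$ has order $|x-y|^d$, and

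$$\mathbb EK^\circ(y)=n\int_Qf_1(x)\exp\Big(-n\int_{B(x,y)}f_0\Big)dx.$$

Replacing $f_0$ and $f_1$ by their values at $y$ changes this by at most

$$Cn\int_{\mathbb R^d}|z|^{1/2}(1+n|z|^d)e^{-cn|z|^d}dz=O(L^{-1/2}).$$

Therefore

$$b(y)=e(y)\{1-\kappa_n(y)\}+O(L^{-1/2}),\qquad\kappa_n(y)=nf_0(y)\int_Qe^{-nf_0(y)|B(x,y)|}dx.$$

If $Q$ were replaced by $\mathbb R^d$, then $\kappa_n$ would equal one. The two integrands agree for $|x-y|\le c\operatorname{dist}(y,\partial Q)$. Hence $|\kappa_n(y)-1|\le C\exp\{-cn\operatorname{dist}(y,\partial Q)^d\}$, which proves the first sentence.

Next consider the half-space $\mathbb H=\{x_1>0\}$ with the Euclidean metric. Put

$$q(x,y)=\exp\big(-|\mathrm{Ball}(x,|x-y|)\cap\mathbb H|\big),\qquad\kappa(t)=\int_{\mathbb H}q\big(x,(t,0)\big)\,dx.$$

More than half of any ball centered in $\mathbb H$ lies in $\mathbb H$. So $\kappa$ is continuous on $[0,\infty)$ by dominated convergence, and

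$$\kappa(0)<\int_{\mathbb H}\exp\big(-\tfrac12|\mathrm{Ball}(0,|x|)|\big)dx=1.$$

Let $\bar q(u,t)=\int_{\mathbb R^{d-1}}q((u,x'),(t,0))\,dx'$. Since $\int_{\mathbb H}q(x,y)\,dy=1$ for every $x$, we have $\int_0^\infty\bar q(u,t)\,dt=1$. Consequently,

$$\int_0^T\{\kappa(t)-1\}\,dt=\int_0^T\!\!\int_T^\infty\{\bar q(u,t)-\bar q(t,u)\}\,du\,dt.$$

If $x_1>T$ and $|x-y|<T/2$, then both balls lie in $\mathbb H$ and $q(x,y)=q(y,x)$. The right side is thus at most $\int_{|z|\ge T/2}|z|e^{-c|z|^d}dz$ in absolute value, which tends to zero as $T\to\infty$. Since $\kappa<1$ near zero, there must be $t_0>0$ with $\kappa(t_0)=1+3\eta_d>1$.

Take a point in the relative interior of a face, say $\{x_1=0\}$. Near this point, replacing $Q$ by $\mathbb H$ changes $\kappa_n$ by $o(1)$ uniformly. An affine change of variables then gives

$$\kappa_n(y)=\kappa\big(c_\Sigma f_0(y)^{1/d}Ly_1\big)+o(1)$$

for a constant $c_\Sigma>0$. By continuity, we can choose a small $F$ around the point and $t_1<t_2$ so that $\kappa_n\ge1+2\eta_d$ on $A$. Thus $b\le-c$ on $A$.

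For the last claim, let $\lambda=e(y)/\{1-e(y)\}$. The measure of a union of two balls is at least the average of their measures. At least half of each ball near $A$ lies in $Q$. So, uniformly for $y\in A$,

$$\mathbb E[K^\circ(y)\{K^\circ(y)-1\}]\le\Big\{n\int_Qf_1(x)\exp\Big(-\frac n2\int_{B(x,y)}f_0\Big)dx\Big\}^2\le16\lambda^2+o(1).$$

Since $\min(K,1)\ge K-K(K-1)/2$, we get $b_\phi(y)\le-e(y)(2\eta_d-8\lambda)+o(1)$. Define $\pi_d$ by $\pi_d/(1-\pi_d)=\eta_d/8$. By continuity of $e$, the point on the face and the box $F$ can be chosen so that $e<\pi_d$ on $A$. ∎

#### A.3.2 Proof of the Theorem

*Proof.* *Sufficiency in (a).* Let $k=o(L)$. By Lemmas 1 and 6, it is enough to prove $\|Hw\|^2=O_P(n/L)$. Put

$$\check w_i=w_i-Z_i\,b(X_i)/e(X_i).$$

This vector is supported on $\mathcal M$, and $\|w-\check w\|^2=O_P(n/L)$ by Lemma 7. Since $d\ge3$, it suffices to show that $\|H\check w\|\le\Gamma n^{1/4}$ with high probability.

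Let $\mathcal A=\{\{g>0\}:g\in V\}$. We use two standard facts.

- The class $\mathcal A$ has VC dimension at most $\dim V$. It has a subclass $\mathcal A_0$ with $\log|\mathcal A_0|\le Ck\log n$ such that each $A\in\mathcal A$ has some $A_0\in\mathcal A_0$ with $P(A\triangle A_0)\le1/n$ [5].
- For a class of VC dimension $O(k)$, with high probability, the observed and expected counts of every set are each at most twice the other plus $Ck\log n$ [3, Theorem 5.1].

We apply the second fact to the sets $A\triangle A_0$ and $A\cap\{Z=1\}$.

For each $A_0\in\mathcal A_0$, apply (7) with $t=Ck\log n$. Apply the ordinary Bernstein inequality to $\sum_{X_i\in A_0}Z_ib(X_i)/e(X_i)$, which has mean $n\mathbb E[b\mathbb 1_{A_0}]$. Passing from $A_0$ to $A$ costs at most $\Gamma k$, and passing from $K^\circ$ to $K$ costs at most $\Gamma\sqrt n$. A union bound shows that, with high probability,

$$\Big|\sum_{X_i\in A}\check w_i\Big|\le\Gamma\big(\sqrt{k\,nP(A)}+\sqrt n\big)\quad\text{for all }A\in\mathcal A.$$

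Let $n(A)$ count the matched units in $A$. If $n(A)>\sqrt n$, then $nP(A)\le Cn(A)$, because all treated units are matched. If $n(A)\le\sqrt n$, we use $\max_i|\check w_i|\le\Gamma$ instead. In both cases,

$$\Big|\sum_{X_i\in A}\check w_i\Big|\le\Gamma n^{1/4}\sqrt{n(A)}.$$

For $g\in V$, all sets $\{g>t\}$ lie in $\mathcal A$. Let $g_{(1)}\ge g_{(2)}\ge\cdots$ be the values of the positive part $g^+$ on $\mathcal M$. Then

$$|\check w^\top g^+|\le\Gamma n^{1/4}\int_0^\infty\sqrt{n(\{g>t\})}\,dt=\Gamma n^{1/4}\sum_lg_{(l)}\big(\sqrt l-\sqrt{l-1}\big)\le\Gamma n^{1/4}\|g\|\sqrt{1+\log n}.$$

The same bound holds for the negative part. Taking the supremum over $g$ gives $\|H\check w\|\le\Gamma n^{1/4}$.

*Parts (b) and (c).* Let $A$ be the box from Lemma 7. Since $n/L\gg\Gamma\sqrt n$, Lemma 6 with $t=\log n$ gives

$$\sum_{X_i\in A}\{Z_i-\phi(K_i)\}\le-cn/L$$

with high probability. Under matching with replacement, the summand with $\phi(K)=K$ is $w_i$. Optimal pair matching uses every control that is nearest to some treated unit, since otherwise that unit could be rematched at lower cost. (Ties have probability zero; this observation also appears in [6].) For that scheme, $w_i\le Z_i-\min(K_i,1)$. So for both schemes, Lemma 2 gives

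$$\sum_{i\in\mathcal M,\ X_i\in A}\tilde w_i\le-cn/L\quad\text{with high probability}.\tag{8}$$

We may assume $k\le L\log n$. Cut $A$ along the second coordinate into $k$ equal boxes, and let the columns of $U$ be their normalized indicators. Since $n/(kL)\ge n^{1/3}/\log n$, with high probability each box contains of order $n/(kL)$ treated units and of order $n/(kL)$ units in total. By (8), $\|\Delta\|_1\ge c\sqrt{kn/L}$. Lemmas 2 and 4 give

$$\|\Delta\|^2\le\sum_{i\in\mathcal M,\ X_i\in A}\tilde w_i^2=O_P(n/L),\qquad\rho^2\le\sum_{i\in\mathcal M,\ X_i\in A}(H_\emptyset)_{ii}=O_P(1/L).$$

Lemma 3 now applies with $D^2=n/L$.

*Necessity in (a), and Corollary 2.* Take standard normal errors and $\mu=C_0Ln^{-1/2}\mathbb 1_A$, so that $\mathbb E[\mu(X)^2]=O(L/n)$. By (8), $|T_\emptyset|\ge cC_0\sqrt n-|\tilde w^\top\varepsilon|$ with high probability. By (2),

$$\operatorname{Var}^*(T_\emptyset^*)\le2\sum_iv_i\varepsilon_i^2+O_P(\Gamma L).$$

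The terms $\tilde w^\top\varepsilon=O_P(\sqrt n)$ and $\sum_iv_i\varepsilon_i^2=O_P(n)$ do not involve $C_0$. For large $C_0$, Chebyshev's inequality therefore gives $\liminf\mathbb P(p_\emptyset<1/4)\ge1/2$.

This $\mu$ is permitted along a subsequence unless $k_n=o(L)$ in the Theorem, or $nr_n^2=o(L)$ in the Corollary. Sufficiency in Corollary 2 follows from (a) with $k_n=1+\lfloor nr_n^2\rfloor$. ∎

### A.4 Details for Example 1

At least $n/2$ units are paired. Given the covariates, the pairs are kept independently with probabilities bounded below, so $N\gtrsim_Pn$. Now condition on the covariates and on which pairs are kept. The assignments are independent across pairs, and for a kept pair $\{i,j\}$,

$$\mathbb Ew_i=\frac{e(X_i)-e(X_j)}{e(X_i)\{1-e(X_j)\}+e(X_j)\{1-e(X_i)\}}=O(L^{-s}).$$

Thus $\mathbb E\|Hw\|^2\le2\dim V+CnL^{-2s}$, and the last term is absent for constant $e$. Lemma 1 gives both claims.

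### A.5 Proof of Theorem 3

#### A.5.1 Preparation

**Lemma 8.** (Nacu & Peres [11].) *Let $I\subset(0,1)$ be a closed interval and let $F:I\to(0,1)$ be real analytic. There is an algorithm that reads independent Bernoulli$(q)$ coins, with $q\in I$ unknown, stops after $\tau$ coins, and returns a Bernoulli$(F(q))$ variable. For each $q$, the time $\tau$ has an exponential tail.*

Suppose instead that each coin has conditional success probability within $\epsilon$ of $q$. The probability of any string of length $l$ then grows by a factor of at most $(1+C\epsilon)^l$. By compactness of $I$, there are $\epsilon_0,\vartheta>0$ such that

$$\mathbb Ee^{\vartheta\tau}\le2\tag{9}$$

whenever all conditional success probabilities lie within $\epsilon_0$ of a single $q\in I$.

Let $r$ be the dimension of the space of polynomials of degree below $s$. Choose $r$ interior points of $Q$ at which interpolation by these polynomials is unique. Surround them by small disjoint closed cubes, called *windows*. If the windows are small enough, there is $B\ge1$ with the following property. For any $x\in Q$ and any points $y_1,\dots,y_r$, one from each window, some weights with $\sum_t|\lambda_t|\le B$ satisfy $\sum_t\lambda_tg(y_t)=g(x)$ for all such polynomials $g$. Every dyadic cube gets its own windows by rescaling.

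We use Lemma 8 with $F(q)=B(2q-1)$ and $I=F^{-1}([e_-,e_+])$. Let $h$ be a power of two with $C_1\le nh^d<2^dC_1$, for a large constant $C_1$. A dyadic cube of side $2^jh$ has *level* $j$. The scheme is as follows.

1. In each cube of level zero, the first of the units $1,\dots,\lfloor n/2\rfloor$ that falls in it, if any, is a *target*. The units with indices above $n/2$ are *donors*.

2. For each target $i$ in turn, run the algorithm of Lemma 8 and call its output $\tilde Z_i$. Whenever it requests a coin, find the smallest dyadic cube containing $X_i$, with side in $[h,h\log^2n]$, that has an unused donor in every window. If there is none, abort and form no strata.

3. To supply the coin, use up the first unused donor $j_t$ in each window. Compute the interpolation weights for $x=X_i$, and toss a coin with success probability $\frac12(1+B^{-1}\sum_t\lambda_tZ_{j_t})$.

4. Keep the targets with $Z_i\ne\tilde Z_i$. Discard a uniformly random subset of the larger arm to make the arms equal. Pair the remaining units by optimal Mahalanobis matching.

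#### A.5.2 Proof of the Theorem

*Proof.* Put $q_i=F^{-1}(e(X_i))$. For the analysis, replace each abort by a fresh coin with success probability exactly $q_i$, and call the resulting law $\mathbb P$. We show below that aborts have vanishing probability. Let $\mathbb Q$ be the law under which every coin for target $i$ is a fresh Bernoulli$(q_i)$ coin.

Donors are selected using only the covariates and earlier coins, and each is used once. By Taylor's theorem, a coin from a cube of level $j$ has conditional success probability $q_i+O((2^jh)^s)$, given the covariates and earlier coins. The error is uniformly $o(1)$. So for large $n$, the number $\tau_i$ of coins read for target $i$ satisfies (9) conditionally on the past.

*Step 1: large cubes are rarely used.* Call a cube $R$ of level $j\ge1$ *overloaded* if $r\sum_{i\in R}\tau_i$ is at least the number of donors in some window of some child of $R$. Here the sum runs over targets, of which $R$ contains at most $2^{jd}$.

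By (9), $\sum_{i\in R}\tau_i\le2\cdot2^{jd}/\vartheta$ except with probability $\exp(-2^{jd})$. The number of donors in each of these windows is binomial with mean at least $cC_12^{jd}$, where $c$ does not depend on $C_1$. For large $C_1$, a Chernoff bound gives

$$\mathbb P(R\text{ is overloaded})\le C\exp(-2^{jd}).\tag{10}$$

Let $j_i$ be the highest level used by target $i$, with $j_i=0$ if it uses no cube. Suppose $j_i\ge1$, and let $R$ be the largest cube containing $X_i$ that any target uses. When $R$ was used, some window of one of its children had no unused donor. Every donor in that window was taken through a used cube that meets $R$. By maximality such a cube lies inside $R$, and so does the target that used it. Hence $R$ is overloaded. By (10), for each cube of level zero, the probability that it has a target with $j_i\ge j$ is at most $C\exp(-2^{jd})$.

Likewise, an abort requires an exhausted window in a cube of the highest permitted level, whose parent is then overloaded. This has probability at most $Cn\exp(-\log^2n)\to0$.

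*Step 2: relative entropy.* Regard $\mathbb P$ and $\mathbb Q$ as laws of the covariates, the targets' treatments, the coins and the randomness used for discarding. They differ only in the coins. The chain rule, followed by Cauchy–Schwarz in each cube of level zero, gives

$$\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)\le C\,\mathbb E\sum_i\tau_i(2^{j_i}h)^{2s}\le Ch^{2s-d}=O(n^{1-2s/d}).$$

We will use the entropy inequality

$$\mathbb E_{\mathbb P}\Psi\le\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)+\log\mathbb E_{\mathbb Q}e^\Psi.\tag{11}$$

*Step 3: balance.* Under $\mathbb Q$, given the covariates, all the targets' $Z_i$ and $\tilde Z_i$ are independent Bernoulli$(e(X_i))$ variables. So the treatments of the kept targets are independent fair coins.

The number of targets has mean of order $n$ and changes by at most one when a unit moves. Bounded differences and a Chernoff bound give $\mathbb Q(N<cn)\le e^{-cn}$. Taking $\Psi=cn\,\mathbb 1\{N<cn\}$ in (11) shows that $N\ge cn$ with high probability under $\mathbb P$.

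Under $\mathbb Q$, given the covariates and $\mathcal M$, the vector $w$ is uniform over sign vectors with sum zero. It can be generated by pairing $\mathcal M$ at random and flipping independent signs within pairs. Hence, conditionally, $\mathbb E_{\mathbb Q}e^{v^\top w}\le e^{\|v\|^2}$ for every $v$. With an independent standard normal vector $\xi$,

$$\mathbb E_{\mathbb Q}e^{\|Hw\|^2/8}=\mathbb E_{\mathbb Q}e^{\xi^\top Hw/2}\le\mathbb E_{\mathbb Q}e^{\|H\xi\|^2/4}\le2^{(\dim V)/2}.$$

By (11), $\|Hw\|^2=O_P(k+n^{1-2s/d})$ under $\mathbb P$, and therefore for the actual scheme.

With only the affine functions in $V$, this gives mean balance, so the scheme is regular. If $k=o(n^{\min(1/2,\,2s/d)})$, it gives $k\|Hw\|^2=o_P(n)$, and Lemma 1(i) completes the proof. ∎
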